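# Localized Polynomial Meshes and Polynomial Optimization on Arbitrary Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^d$ be compact, and let $N_n$ be the dimension of the polynomials of degree at most $n$ on $K$. For every $0<\varepsilon\le1/2$ we prove that $K$ has a norming set of $O(N_n)$ nodes whose norming inequality is *local*. Namely, $K$ is covered by cells, and on each cell a polynomial is controlled by $O(\log^d(1/\varepsilon))$ nodes, up to $\varepsilon$ times its global norm. The constants depend only on $d$. The local cardinality has the best possible order when $K$ has positive volume and $\varepsilon\ge e^{-n}$. As a consequence, a two-stage adaptive search finds both extrema within $\varepsilon$ times the range, with $O(N_n)$ evaluations and $O(N_n\log(1/\varepsilon))$ further operations. It uses precomputed tables, independent of the polynomial, of size $N_n\exp(O(\log^{d+1}(1/\varepsilon)))$. We do not bound the cost of constructing the nodes and tables.

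**Keywords:** optimal polynomial meshes; local norming inequalities; polynomial optimization.

**AMS subject classification:** 41A17, 41A63, 65K05, 90C26

## 1 Introduction

The accuracy of a mesh search for the extrema of a polynomial is usually increased by refining the whole mesh. This paper shows that, on any compact set, the number of nodes can instead be kept of minimal order, and the accuracy recovered locally.

Let $K\subset\mathbb R^d$ be compact and nonempty. We write $\mathbb P_n$ for the restrictions to $K$ of the real polynomials of total degree at most $n$, and $N_n=\dim\mathbb P_n$. We also set $\|f\|_X=\sup_X|f|$ and $\operatorname{osc}_Xf=\sup_Xf-\inf_Xf$. Following Calvi and Levenberg [2], finite sets $\mathcal A_n\subset K$ of polynomially growing cardinality form a *polynomial mesh* if

$$
\|p\|_K\le c\,\|p\|_{\mathcal A_n},\qquad p\in\mathbb P_n, \tag{1}
$$

with $c$ independent of $n$. The mesh is *optimal* if $\operatorname{card}\mathcal A_n=O(N_n)$.

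The error of a search on a finite set $X\subset K$ is

$$
\operatorname{err}(p,X)=\max\Big\{\max_Kp-\max_Xp,\ \min_Xp-\min_Kp\Big\}.
$$

Vianello [1, Proposition 1] deduced from (1) that

$$
\operatorname{err}(p,\mathcal A_{mn})\le(c^{1/m}-1)\operatorname{osc}_Kp,\qquad p\in\mathbb P_n. \tag{2}
$$

The rate is $O(1/m)$, so an optimal mesh gives relative accuracy $\varepsilon$ with $O((n/\varepsilon)^d)$ evaluations.

The rate $O(1/m^2)$ was obtained through the Dubiner distance on boxes [3], spheres and tori [4], and convex bodies [5]. It also follows from (1) by the composition with Chebyshev polynomials used by Barvinok [6]. Optimal meshes are available on all convex bodies, by Dai and Prymak [7], and on uniformly perfect subsets of the line [8]. For arbitrary compact sets, [9] gives meshes with $O((n\log n)^d)$ nodes.

A search on a fixed set cannot improve on the resulting power of $\varepsilon$. Indeed, if $K$ has positive volume, the polynomials $-|x-a|^2$, $a\in K$, already require at least a constant times $\varepsilon^{-d/2}$ nodes.

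We get past this barrier by strengthening (1). Proposition 1 gives, on every compact set, a norming set of optimal order that splits into stencils of $O(\log^d(1/\varepsilon))$ nodes, each controlling one cell of $K$ up to a tolerance $\varepsilon$. Proposition 2 shows that this size is sharp for sets of positive volume and $\varepsilon\ge e^{-n}$.

On these meshes we improve (2) in two ways. Proposition 3 gives the rate $O(1/m^2)$ relative to the oscillation on a single stencil, plus $\varepsilon$ times the range. Proposition 4 reaches any accuracy $\varepsilon$ with $O(N_n)$ evaluations and $O(N_n\log(1/\varepsilon))$ further operations, by adding two points per cell, chosen from precomputed tables.

For regular grids, exponentially accurate local reconstruction is classical, and underlies nonequispaced fast Fourier transforms [10]. On convex bodies, the closest localization tool is the fast decreasing polynomials of [7]. An arbitrary compact set offers no such geometry, and we use instead normalized kernels that solve an extremal problem.

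That problem combines the optimal designs of Kiefer and Wolfowitz [11] with a variant of Forster's radial isotropic position [12]. We also use a weak form of Macaulay's bound on Hilbert functions [13], and Landau's eigenvalue count for concentration operators [14]. Christoffel functions were used to construct meshes by Bos and Vianello [15].

## 2 Localized Optimal Meshes

Unless otherwise stated, $C$ denotes a constant depending only on $d$, which may change from line to line. We put $b=d+1$.

**Proposition 1.** *There are constants $c>1$ and $C$, depending only on $d$, with the following property. For every compact $K\subset\mathbb R^d$, every $n\ge1$ and every $0<\varepsilon\le1/2$, there are compact cells $K_1,\dots,K_J$ with union $K$, and nonempty finite stencils $A_1,\dots,A_J\subset K$, such that*

$$
\|p\|_{K_j}\le\max\big\{c\,\|p\|_{A_j},\ \varepsilon\,\|p\|_K\big\},\qquad p\in\mathbb P_n,\quad 1\le j\le J, \tag{3}
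$$

*and*

$$
\max_j\operatorname{card}A_j\le C\log^d(1/\varepsilon),\qquad \sum_{j=1}^J\operatorname{card}A_j\le CN_n. \tag{4}
$$

The nodes depend on $\varepsilon$, but the bound on their total number does not. Since $\varepsilon<1$, inequality (3) implies that $A=\bigcup_jA_j$ satisfies

$$
\|p\|_K\le c\,\|p\|_A,\qquad p\in\mathbb P_n. \tag{5}
$$

The proof needs three lemmas. The first two ensure that the extremal problem in the third has a solution.

**Lemma 1.** (a) *If $l\ge k\ge1$, then $N_l\le(l/k)^dN_k$.*

(b) *Let $\nu,R,L$ be positive integers with $L\ge bR\nu$, and let $U\subset\mathbb P_\nu$ be a subspace of codimension $h$. Then*

$$
Z(U)=\operatorname{span}\{u^Rf:\ u\in U,\ f\in\mathbb P_{L-R\nu}\}
$$

*has codimension at most $b(L/\nu)^dh$ in $\mathbb P_L$.*

*Proof.* Identify polynomials of degree at most $k$ with forms of degree $k$ in $d+1$ variables, and monomials with their exponents. Fix a monomial order.

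Let $\mathcal M$ be a set of monomials closed under taking divisors, with $H(k)$ elements of degree $k$. For $\beta\in\mathcal M$ of degree $k+1$ and $\beta_i>0$, give the pair $(\beta,\beta-e_i)$ the weight $\beta_i$. Each such $\beta$ carries total weight $k+1$, while each monomial of degree $k$ receives at most $k+d+1$. Hence $(k+1)H(k+1)\le(k+d+1)H(k)$, and

$$
H(l)\le H(k)\prod_{i=1}^d\frac{l+i}{k+i}\le(l/k)^dH(k),\qquad l\ge k\ge1. \tag{6}
$$

For (a), take for $\mathcal M$ the monomials that are not leading monomials of forms vanishing on $\{1\}\times K$. Then $H(k)=N_k$.

For (b), let $\widehat U$ be the space of forms of degree $\nu$ whose restrictions lie in $U$. Take for $\mathcal M$ the monomials divisible by no leading monomial of $\widehat U$, so that $H(\nu)=h$.

Given $\alpha$ of degree $L$, put $\beta=\lfloor\alpha/R\rfloor$ componentwise. If $\beta\notin\mathcal M$, then $\alpha$ is the leading monomial of some $u^Rf$ with $u\in\widehat U$ and $f$ a monomial. So the codimension of $Z(U)$ is at most the number of $\alpha$ for which $\beta\in\mathcal M$.

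The degree of $\beta$ lies in $(L/R-b,L/R]$. It therefore takes at most $b$ values, all at least $\nu$. Each $\beta$ comes from at most $R^d$ exponents $\alpha$ of degree $L$. By (6), the required number is at most $bR^d(L/(R\nu))^dh$. $\square$

For each $k$, fix a basis of $\mathbb P_k$, written as a column vector $\mathbf u_k$. For a positive continuous weight $w$ and a probability measure $\mu$ on $K$, define

$$
\Delta_L(w,\mu)=\det\int\mathbf u_L\mathbf u_L^T\,w\,d\mu .
$$

For a positive definite matrix $G$ of order $N_\nu$, put $W_G=\mathbf u_\nu^TG\,\mathbf u_\nu$. This function is positive on $K$, because $1\in\mathbb P_\nu$.

**Lemma 2.** *Let $L\ge bR\nu$ and $B=b(L/\nu)^d$. There is $\Gamma<\infty$, independent of $G$ and $\mu$, such that*

$$
\Delta_L(W_G^{-R},\mu)\le\Gamma\,(\det G)^{-RB}\qquad\text{whenever }0\prec G\preceq I .
$$

The constant $\Gamma$ may depend on $K$ and on the degrees. Its size plays no role below.

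*Proof.* Put $N=N_\nu$ and write $W_G=\sum_{i=1}^Ng_i\varphi_i^2$, where $1\ge g_1\ge\dots\ge g_N>0$ are the eigenvalues of $G$, and $\varphi=O\mathbf u_\nu$ with $O$ orthogonal. Let

$$
Z_i=Z(\operatorname{span}\{\varphi_1,\dots,\varphi_i\}),\qquad Z_0=\{0\},\qquad \delta_i=\dim Z_i-\dim Z_{i-1}.
$$

By Lemma 1(b), $Z_N=\mathbb P_L$ and

$$
\sum_{l\ge i}\delta_l\le B(N-i+1). \tag{7}
$$

Choose a basis of $\mathbb P_L$ containing, for each $i$, exactly $\delta_i$ elements of the form $(\sum_{l\le i}a_l\varphi_l)^Rf$. The square of such an element is at most a constant times $(W_G/g_i)^R$. Hadamard's inequality for the Gram matrix in this basis gives

$$
\Delta_L(W_G^{-R},\mu)\le\Gamma\prod_ig_i^{-R\delta_i}.
$$

The sequence $-\log g_i$ is nonnegative and nondecreasing. Summation by parts and (7) therefore bound the product by $(\det G)^{-RB}$.

It remains to make $\Gamma$ independent of $O$. Keep the $a_l$, the factors $f$ and the integers $\delta_i$ fixed, and let $O$ vary in a small neighbourhood. The chosen elements remain a basis, and the determinant of the change of basis stays away from zero. Thus one $\Gamma$ serves the whole neighbourhood. Compactness of the orthogonal group completes the proof. $\square$

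**Lemma 3.** *Let $\nu,r,\rho$ be positive integers, $\nu'=r\nu$ and $Q=3b(2b\rho)^d$. There exist:*

- *positive continuous functions $W,W'$ on $K$;*
- *maps $v,v'$ from $K$ to Euclidean unit spheres, with components in $W^{-1/2}\mathbb P_\nu$ and $(W')^{-1/2}\mathbb P_{\nu'}$ respectively;*
- *positive measures $\sigma_1,\sigma_2$ on $K$,*

*with the following properties. Set*

$$
E_1=W^{-\rho/2}\,\mathbb P_{2b\rho\nu},\qquad E_2=W^{-r/2}(W')^{-\rho/2}\,\mathbb P_{2b\rho\nu'},
$$

$$
\kappa_x(y)=\langle v(x),v(y)\rangle,\qquad\kappa'_x(y)=\langle v'(x),v'(y)\rangle .
$$

*Then, for $i=1,2$,*

$$
\sigma_i(K)=\dim E_i,\qquad\|f\|_K^2\le\int f^2\,d\sigma_i\quad(f\in E_i), \tag{8}
$$

*and, for every $x\in K$,*

$$
\int\kappa_x^2\,d\sigma_1\le Q,\qquad\int\kappa_x^2\,d\sigma_2\le Qr^d,\qquad\int(\kappa'_x)^2\,d\sigma_2\le Q. \tag{9}
$$

*Proof.* Consider matrices $0\prec G,G'\preceq I$ of orders $N_\nu,N_{\nu'}$, and probability measures $\mu_1,\mu_2$ on $K$. Put $W=W_G$, $W'=W_{G'}$ and

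$$
D_1=\Delta_{2b\rho\nu}(W^{-\rho},\mu_1),\qquad D_2=\Delta_{2b\rho\nu'}\big(W^{-r}(W')^{-\rho},\mu_2\big).
$$

We maximize

$$
F=\log D_2+r^{d+1}\big(\rho^{-1}\log D_1+Q\log\det G\big)+\rho Q\log\det G'.
$$

*Existence of a maximizer.* With $N=N_L$, the Gram determinant has the representation

$$
\Delta_L(w,\mu)=\frac1{N!}\int\det[\mathbf u_L(z_1),\dots,\mathbf u_L(z_N)]^2\prod_{k=1}^Nw(z_k)\,d\mu(z_k).
$$

Cauchy–Schwarz gives $\Delta_L(w_1w_2,\mu)^2\le\Delta_L(w_1^2,\mu)\Delta_L(w_2^2,\mu)$. Applying Lemma 2 with $R=\rho$, $2r$ and $2\rho$, we obtain

$$
\log D_1\le\text{const}-\tfrac13\rho Q\log\det G,
$$

$$
\log D_2\le\text{const}-\tfrac13r^{d+1}Q\log\det G-\tfrac13\rho Q\log\det G'.
$$

Consequently

$$
F\le\text{const}+\tfrac13r^{d+1}Q\log\det G+\tfrac23\rho Q\log\det G'.
$$

Moreover, $F$ is finite when the measures are uniform on unisolvent sets. All eigenvalues of $G,G'$ are at most 1, so along a maximizing sequence they stay away from zero. Since $e^F$ is continuous and the probability measures on $K$ form a weak-* compact set, a maximizer exists.

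Fix one, and define $v=W^{-1/2}G^{1/2}\mathbf u_\nu$, and $v'$ likewise. Put $\sigma_i=(\dim E_i)\mu_i$.

*Variation of the measures.* Let $k_i$ be the sum of the squares of an $L^2(\mu_i)$-orthonormal basis of $E_i$. Along $(1-s)\mu_i+s\delta_y$, the derivative of $\log D_i$ at $s=0$ is $k_i(y)-\dim E_i$. Hence $k_i\le\dim E_i$ on $K$, which proves (8). Since $\int k_i\,d\mu_i=\dim E_i$, we also have $k_i\,d\mu_i=d\sigma_i$.

*Variation of the matrices.* For $0\le s<1$, the matrix $G^{1/2}(I-s\,v(x)v(x)^T)G^{1/2}$ is admissible. Substituting it for $G$ multiplies $\det G$ by $1-s$, and $W$ by $1-s\kappa_x^2$. The derivative of $F$ at $s=0$ is nonpositive, that is,

$$
r\int\kappa_x^2\,d\sigma_2+r^{d+1}\int\kappa_x^2\,d\sigma_1\le r^{d+1}Q .
$$

The same variation of $G'$ gives $\rho\int(\kappa'_x)^2d\sigma_2\le\rho Q$. This proves (9). $\square$

*Proof of Proposition 1.* Let $\theta=\pi/21$. Since $Q=3b(2b\rho)^d$ grows polynomially in $\rho$, we can fix $\rho=\rho(d)$ so large that

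$$
Qk^d(\cos\theta)^{2k-2}\le\tfrac14\quad\text{for all }k\ge\rho,\qquad(1+8Q)\sqrt{8Q}\;3^{-\rho/2}\le\tfrac12. \tag{10}
$$

Put $c=16Q$, and let $r\ge\rho$ be the least integer with $c(\cos\theta)^r\le\varepsilon$. Then $r\le C\log(1/\varepsilon)$. Apply Lemma 3 with $\nu=\lceil n/r\rceil$, so that $n\le\nu'\le n+r$.

The angles between lines,

$$
\vartheta(x,y)=\arccos|\kappa_x(y)|,\qquad\vartheta'(x,y)=\arccos|\kappa'_x(y)|,
$$

are continuous pseudometrics on $K$, and so is $\vartheta^*=\max\{\vartheta,\vartheta'\}$.

*Step 1: masses of balls.* By (9), for every $x\in K$,

$$
\begin{gathered}
\sigma_1\{\vartheta(x,\cdot)\le\pi/3\}\le4Q,\qquad\sigma_2\{\vartheta(x,\cdot)\le\pi/3\}\le4Qr^d,\\
\sigma_2\{\vartheta'(x,\cdot)\le\pi/3\}\le4Q.
\end{gathered} \tag{11}
$$

The functions $\kappa_x^\rho\in E_1$ and $\kappa_x^r(\kappa'_x)^\rho\in E_2$ have uniform norm 1. By (8), their squares have integral at least 1 with respect to $\sigma_1$ and $\sigma_2$ respectively. By (9) and (10), the respective regions $\{\vartheta(x,\cdot)\ge\theta\}$ and $\{\vartheta^*(x,\cdot)\ge\theta\}$ contribute at most $1/2$. Therefore

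$$
\sigma_1\{\vartheta(x,\cdot)<\theta\}\ge\tfrac12,\qquad\sigma_2\{\vartheta^*(x,\cdot)<\theta\}\ge\tfrac12. \tag{12}
$$

*Step 2: a norming set for the weighted space $X=W^{-r/2}\mathbb P_{2\nu'}$.* Choose a maximal family $\{y_i\}\subset K$ with mutual $\vartheta^*$-distances at least $2\theta$. It is finite, and the compact sets $F_i=\{\vartheta^*(y_i,\cdot)\le2\theta\}$ cover $K$.

Fix $i$, and write $\chi=\kappa'_{y_i}$ and $S=\{|\chi|\ge1/2\}$. On the Euclidean space $E_2\subset L^2(\sigma_2)$, consider the quadratic form $f\mapsto\int_Sf^2d\sigma_2$. Its eigenvalues lie in $[0,1]$. By (8), the squares of an orthonormal basis sum to at most 1 at each point. So the trace of the form is at most $\sigma_2(S)\le4Q$.

Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with eigenvalue at least $1/2$. Then

$$
\operatorname{rank}\Pi\le8Q,\qquad\int(f-\Pi f)^2d\sigma_2\le2\int_{K\setminus S}f^2d\sigma_2\quad(f\in E_2).
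$$

For $g\in X$, take $f=g\chi^\rho$, which belongs to $E_2$ because $2+\rho\le2b\rho$. By (8) and (9),

$$
\|f-\Pi f\|_K^2\le2\cdot4^{1-\rho}Q\,\|g\|_K^2 .
$$

On $F_i$ we have $|\chi|\ge\sqrt3/2$, and hence

$$
\|g-\chi^{-\rho}\Pi f\|_{F_i}\le\sqrt{8Q}\;3^{-\rho/2}\|g\|_K. \tag{13}
$$

The approximants in (13) lie in a space of continuous functions on $F_i$ that is independent of $g$ and has dimension at most $8Q$. Let $Y_i\subset F_i$ be Fekete points of this space, that is, points maximizing the modulus of its interpolation determinant. Then $\operatorname{card}Y_i\le8Q$, and the Lagrange functions are bounded by 1 on $F_i$. From (13) and (10),

$$
\|g\|_{F_i}\le8Q\|g\|_{Y_i}+(1+8Q)\sqrt{8Q}\;3^{-\rho/2}\|g\|_K\le8Q\|g\|_{Y_i}+\tfrac12\|g\|_K .
$$

With $Y=\bigcup_iY_i$, we conclude that

$$
\|g\|_K\le c\,\|g\|_Y,\qquad g\in X. \tag{14}
$$

*Step 3: localization.* Choose a maximal family $x_1,\dots,x_J\in K$ with mutual $\vartheta$-distances at least $2\theta$, and define

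$$
K_j=\{x\in K:\vartheta(x_j,x)\le2\theta\},\qquad A_j=\{y\in Y:\vartheta(x_j,y)\le3\theta\}.
$$

The cells $K_j$ cover $K$. Let $p\in\mathbb P_n$ and $x\in K_j$. The function $g=p\,\kappa_x^r$ belongs to $X$, and $g(x)=p(x)$. On $A_j$ we have $|g|\le|p|$, while on $Y\setminus A_j$ we have $|g|\le(\cos\theta)^r\|p\|_K$. Thus (14) and the choice of $r$ give (3). Taking $p=1$ shows that $A_j$ is nonempty.

*Step 4: cardinalities.* Put $B_j=\{\vartheta(x_j,\cdot)\le6\theta\}$. If $Y_i$ meets $A_j$, then $\vartheta(x_j,y_i)\le5\theta$, so the ball $\{\vartheta^*(y_i,\cdot)<\theta\}$ lies in $B_j$. These balls are pairwise disjoint. By (12) and (11),

$$
\operatorname{card}A_j\le16Q\,\sigma_2(B_j)\le64Q^2r^d .
$$

This is the first bound in (4).

If $z\in B_j$, the ball $\{\vartheta(x_j,\cdot)<\theta\}$ lies within $\vartheta$-distance $7\theta=\pi/3$ of $z$. These balls are also pairwise disjoint. The estimates for $\sigma_1$ in (11) and (12) show that $z$ belongs to at most $8Q$ of the sets $B_j$. Hence

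$$
\sum_j\operatorname{card}A_j\le128Q^2\sigma_2(K)=128Q^2N_{2b\rho\nu'} .
$$

If $\varepsilon\ge2^{-n}$, then $\nu'\le Cn$, and Lemma 1(a) gives the second bound in (4).

If $\varepsilon<2^{-n}$, take the single cell $K$, and as its stencil the union of the stencils constructed for the tolerance $1/2$. Then (3) follows from (5), and the cardinality is at most $CN_n\le C\log^d(1/\varepsilon)$. $\square$

By the Hahn–Banach theorem, (3) yields stable local reconstruction formulas. For every $x\in K_j$ there are weights $w_a(x)$, $a\in A_j$, such that

$$
\sum_{a\in A_j}|w_a(x)|\le c,\qquad\Big|p(x)-\sum_{a\in A_j}w_a(x)p(a)\Big|\le\varepsilon\|p\|_K\quad(p\in\mathbb P_n). \tag{15}
$$

We now show that the stencils cannot in general be of smaller order.

**Proposition 2.** *Let $K\subset\mathbb R^d$ be compact with positive volume, and let $0<\varepsilon\le1/2$. Suppose that nonempty compact cells $K_j$ with union $K$ and nonempty stencils $A_j\subset K$ satisfy (3) with some constant $c$, and that $\sum_j\operatorname{card}A_j\le\Lambda n^d$. Then*

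$$
\max_j\operatorname{card}A_j\ge\gamma\min\{n,\log(1/\varepsilon)\}^d,
$$

*where $\gamma>0$ depends only on $K$ and $\Lambda$.*

*Proof.* In this proof, constants may depend on $K$ and $\Lambda$. After scaling, $K$ lies in the unit ball. For some $j$,

$$
V:=\operatorname{vol}K_j\ge\frac{\operatorname{vol}K}{\Lambda n^d}\operatorname{card}A_j .
$$

Put $t=\lceil(\operatorname{card}A_j)^{1/d}\rceil$ and $\ell=40\pi\sqrt d\,t/n$. Then $V\ge\ell^d/C$.

We first find a torus of which $K_j$ covers a fixed fraction. Choose a $d\times d$ matrix $M$ uniformly at random in the operator norm ball $\|M-I\|\le1/2$. For $k\in\mathbb Z^d\setminus\{0\}$, orthogonal invariance shows that $Mk$ has density at most $C|k|^{-d}$, supported in $\{z:|z-k|\le|k|/2\}$. At a given $z$, only those $k$ with $2|z|/3\le|k|\le2|z|$ contribute, so these densities sum to at most $C$.

Hence, for some $M$, the periodic function $\phi(x)=\sum_{k\in\mathbb Z^d}\mathbf 1_{K_j}(x+\ell Mk)$ on $\mathbb T=\mathbb R^d/\ell M\mathbb Z^d$ satisfies

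$$
\int_{\mathbb T}\phi=V,\qquad\int_{\mathbb T}\phi^2=\int_{K_j}\phi\le V+C\ell^{-d}V^2 .
$$

By Cauchy–Schwarz, the image of $K_j$ in $\mathbb T$ has normalized measure at least $1/C$.

The real trigonometric polynomials

$$
f(x)=\sum_{\|k\|_\infty\le t}a_k\exp(2\pi i\,k\cdot M^{-1}x/\ell)
$$

form a space of dimension $(2t+1)^d>\operatorname{card}A_j$. So there is one with $\|f\|_{\mathbb T}=1$ whose Taylor polynomial $p$ of degree $n$ at the origin vanishes on $A_j$. All frequencies of $f$ have length at most $n/10$, and $|a_k|\le1$. Therefore

$$
\|f-p\|_K\le\tau:=(2t+1)^de^{-n}.
$$

The Turán–Nazarov inequality [16] states that a univariate trigonometric polynomial with $s$ exponential terms has uniform norm at most $(C_0/\eta)^{s-1}$ times its supremum on any set of normalized measure $\eta$, with $C_0$ absolute. Applying it one variable at a time, with Fubini's theorem, gives $\|f\|_{K_j}\ge e^{-Ct}$. On the other hand, (3) gives $\|p\|_{K_j}\le\varepsilon(1+\tau)$. Thus

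$$
e^{-Ct}\le\varepsilon(1+\tau)+\tau\le3(2t+1)^d\max\{\varepsilon,e^{-n}\}.
$$

It follows that $\min\{n,\log(1/\varepsilon)\}\le Ct$. Since $t^d\le2^d\operatorname{card}A_j$, the proof is complete. $\square$

## 3 Optimization on Localized Meshes

From now on, $c$ is the constant of Proposition 1 and $\lambda=\operatorname{arccosh}c$. We begin with a search on fixed nodes. The proof applies the Chebyshev composition of [6] on each cell.

**Proposition 3.** *Let $K\subset\mathbb R^d$ be compact, let $n,m\ge1$ be integers, and let $0<\varepsilon\le1/2$. Take the cells and stencils of Proposition 1 for the degree $mn$ and the tolerance $(\varepsilon/(2c))^m$. They have at most $CN_{mn}$ nodes in all, and at most $C(m\log(1/\varepsilon))^d$ nodes per stencil. For every $p\in\mathbb P_n$ and every $j$,*

$$
\max_{K_j}p-\max_{A_j}p\le\sinh^2\Big(\frac{\lambda}{2m}\Big)\operatorname{osc}_{A_j}p+\varepsilon\operatorname{osc}_Kp. \tag{16}
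$$

*The same bound holds for $\min_{A_j}p-\min_{K_j}p$.*

*Proof.* The cardinalities follow from (4). We may assume that $p$ is not constant on $K$. Let $a$ be the midpoint of the range of $p$ on $A_j$, and put

$$
\omega=\operatorname{osc}_{A_j}p,\qquad\delta=\frac\omega2+\frac\varepsilon c\operatorname{osc}_Kp .
$$

With $T_m$ the Chebyshev polynomial, $T_m((p-a)/\delta)\in\mathbb P_{mn}$ is bounded by 1 on $A_j$ and by $(2c/\varepsilon)^m$ on $K$. By (3), it is bounded by $c$ on $K_j$. Hence $|p-a|\le\delta\cosh(\lambda/m)$ on $K_j$. Subtracting $\omega/2$ and using $\cosh(\lambda/m)\le c$ gives both estimates. $\square$

The coefficient in (16) is $O(1/m^2)$. If $K_j$ contains a maximizer of $p$, then (16) bounds the error in the maximum over the whole mesh. Apart from the tolerance term, only the oscillation on that one stencil enters the bound.

Localization also makes global refinement unnecessary, once a second round of evaluations is allowed.

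**Proposition 4.** *Let $K\subset\mathbb R^d$ be compact, $n\ge1$ and $0<\varepsilon\le1/2$. There are a set $A\subset K$ and a family of look-up tables, depending only on $K,n,\varepsilon$, with the following property. From the values on $A$ of any $p\in\mathbb P_n$, the tables select a set $B(p)\subset K$ such that*

$$
\operatorname{card}\big(A\cup B(p)\big)\le CN_n,\qquad\operatorname{err}\big(p,A\cup B(p)\big)\le\varepsilon\operatorname{osc}_Kp. \tag{17}
$$

*The selection takes at most $CN_n\log(1/\varepsilon)$ real arithmetic operations, comparisons and binary branchings. The tables have at most $N_n\exp(C\log^{d+1}(1/\varepsilon))$ entries in all.*

*Proof.* Apply Proposition 1 with the tolerance $\varepsilon/(2c)$, and let $A=\bigcup_jA_j$. Put $t=\lceil\log_2(2c/\varepsilon)\rceil$, and partition $[-1,1]$ into $2^t$ intervals of equal length, which is at most $\varepsilon/c$.

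For $q\in\mathbb P_n$ with $\|q\|_A\le1$, the *$j$-th pattern* of $q$ is the list of the intervals containing $q(a)$, $a\in A_j$. For each pattern that occurs, fix one such polynomial $q^*$ having it. Store in the $j$-th table a maximizer and a minimizer of $q^*$ on $K_j$. This table is a binary tree of depth $t\operatorname{card}A_j$. Since $J\le CN_n$, the bound on the number of entries follows from (4).

Now let $p$ be given. If it is constant on $A$, then it is constant on $K$ by (5), and we take $B(p)=\emptyset$. Otherwise, translate $p$ and multiply it by a positive constant to obtain $q$ with $\min_Aq=-1$ and $\max_Aq=1$. Locate each value of $q$ on $A$ by bisection. Let $B(p)$ consist of the points stored under the $J$ patterns of $q$. This set has at most $2J$ points, and is found in $O(t\sum_j\operatorname{card}A_j)$ operations.

Let $q^*$ represent the $j$-th pattern of $q$. Then $\|q-q^*\|_{A_j}\le\varepsilon/c$, and $\|q-q^*\|_K\le2c$ by (5). Thus (3) gives $\|q-q^*\|_{K_j}\le\varepsilon$. At the two stored points, $q$ is therefore within $2\varepsilon$ of its maximum and its minimum on $K_j$. The cells cover $K$ and $\operatorname{osc}_Kq\ge2$, so (17) holds for $q$, and hence for $p$. $\square$

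The number of evaluations in (17) has the smallest possible order when $\varepsilon<1/2$. If a deterministic search samples the zero polynomial at fewer than $N_n$ points, some nonzero $p\in\mathbb P_n$ gives the same answers, and its error is at least $\frac12\operatorname{osc}_Kp$.

Of course, $N_n$ suitable values always determine $p$. A single table built on all of them, however, has size exponential in $N_n$. Proposition 1 reduces this to a size linear in $N_n$, by splitting the search into subproblems whose size is bounded independently of $n$ and $K$. Table 1 compares the resulting costs.

**Table 1.** Cost of relative accuracy $\varepsilon$ for fixed $d$, when $N_n\asymp n^d$. Preprocessing is not counted.

| Method | Sets | Evaluations | Further operations | Stored points |
|---|---|---|---|---|
| Fixed mesh [1] | with an optimal mesh | $O(n^d\varepsilon^{-d})$ | $O(n^d\varepsilon^{-d})$ | $O(n^d\varepsilon^{-d})$ |
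| Fixed mesh [3, 5] | boxes, smooth convex bodies | $O(n^d\varepsilon^{-d/2})$ | $O(n^d\varepsilon^{-d/2})$ | $O(n^d\varepsilon^{-d/2})$ |
| Two stages (Proposition 4) | all compact sets | $O(n^d)$ | $O(n^d\log\frac1\varepsilon)$ | $n^d\exp(O(\log^{d+1}\frac1\varepsilon))$ |

Since our constants do not depend on $K$, the results also apply to finite sets. Given any polynomial mesh $\{\mathcal A_n\}$ of $K$, optimal or not, we may use Proposition 4 with $\mathcal A_{mn}$ in place of $K$. The accuracy (2) is then attained, up to an additional $\varepsilon\operatorname{osc}_Kp$, by evaluating $p$ at only $CN_n$ adaptively chosen nodes of $\mathcal A_{mn}$, however large $m$ is.

One can also dispense with the tables and store the weights of (15). Then $CN_n$ evaluations give $p$ on any prescribed fine mesh, within $\varepsilon\|p\|_K$, at a cost of $O(\log^d(1/\varepsilon))$ operations per node.

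Finally, the bounds involve the actual dimension $N_n$. On every compact subset of a sphere or a torus in $\mathbb R^3$, including the surface sections considered in [1], Proposition 4 uses $O(n^2)$ evaluations at every accuracy.

## 4 Conclusion

Every compact set in $\mathbb R^d$ carries norming sets of optimal order that act locally. The tolerance decreases exponentially in the $d$-th root of the stencil size. This relation is sharp on sets of positive volume, for tolerances down to $e^{-n}$. After preprocessing, one adaptive step then replaces the power of $1/\varepsilon$ in the running cost of a mesh search by $\log(1/\varepsilon)$.

The nodes come from an extremal problem for which we give no efficient algorithm, the constants grow quickly with $d$, and the tables have quasi-polynomial size in $1/\varepsilon$. We leave open whether the nodes can be computed efficiently, and whether one set of $O(N_n)$ nodes can serve all tolerances at once.
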